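# Two Phase Transitions in Token-based Function Computation with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Token-based function Computation with Memory (TCM) algorithm, a token walks randomly at rate $p$ until it finds the trail of a stronger token, and then follows trails at rate one. Tokens merge when they meet. In this paper, we ask how the decay of the number of tokens depends on $p$. We consider complete graphs and let the network size tend to infinity at fixed time $t$. We prove that the limiting number of tokens per node is $t^{-\gamma(p)+o(1)}$ as $t\to\infty$, and that $\gamma$ has two phase transitions. It equals $2$ for $p\le p_1$, decreases strictly and continuously on $[p_1,p_2]$, and equals $3/2$ for $p\ge p_2$. We characterize $\gamma$ through an explicit linear delay equation and show that $1/2<p_1\le 0.583$ and $0.632<p_2\le 0.716$. For $p<p_1$, which includes the standard choice $p=1/2$, the density is $\Theta(t^{-2})$.

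## I. Introduction

Token-based algorithms compute sums, maxima and similar functions of values held by the nodes of a network. Every node releases a token, and tokens combine their values when they meet. The number of tokens alive at a given time determines both the traffic at that time and the number of nodes whose failure would destroy data. It is therefore useful to know how fast this number decays.

In the Coalescing Random Walk (CRW) algorithm [2], tokens perform independent random walks until they meet. On a large complete graph, the number of tokens per node is then $1/(t+1)$. Decay of order $1/t$ also holds on $\mathbb Z^d$ for $d\ge3$ [3] and on much more general graphs [4]. The speed of the tokens affects only the constant.

Salehkaleybar and Golestani [1] introduced the TCM algorithm, in which each node stores the largest unique identifier (UID) it has seen and the edge by which that token left. Weaker tokens follow the stored edges. Token chasing also appears in the leader election scheme of Korach, Kutten and Moran [5]. A distinctive feature of TCM is that randomly walking tokens are slowed down by a factor $p=p_{send}$, so that their pursuers can catch up.

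For $p=1/2$, the running time on complete graphs is bounded in [1] by $O(\sqrt{n\log n})$. The robustness analysis there also needs the density of tokens at time $t$, which the authors leave as a difficult problem. In its place they use the curve $\log_2(t+2)/(0.23t^2+1.8t+1)$, fitted to simulations. We know of no rigorous determination of this density, and of no discussion of its dependence on $p$.

One might expect $p<1$ to affect only constants, since a pursuer gains on its target at linear speed. This is false. Before it is caught, the target may itself start chasing, or its trail may be overwritten. The chase then restarts on a longer time scale, and these restarts produce an exponent that depends on $p$.

The main contributions of the paper concern complete graphs, with $n\to\infty$ taken before $t\to\infty$:

- We determine the decay exponent of the token density for every $p\in(0,1]$ (Table I). Every exponent in $[3/2,2]$ occurs.
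- We show that there are exactly two transition points and give explicit intervals for them. For example, $p=0.6$ lies strictly between them.
- For $p=1/2$, we prove that the density is $\Theta(t^{-2})$. Thus the fitted curve of [1] has the correct power of $t$, but the true tail has no logarithmic factor.

**Table I.** Limiting number of tokens per node at time $t$. The function $\theta$ is given by Theorem III.1.

| Algorithm | Randomly walking tokens | All tokens |
|---|---|---|
| CRW | $\Theta(t^{-1})$ | $\Theta(t^{-1})$ |
| TCM, $0<p<p_1$ | $\Theta(t^{-2})$ | $\Theta(t^{-2})$ |
| TCM, $p_1\le p\le p_2$ | $\Theta(t^{-2})$ | $t^{-1-\theta(p)/2+o(1)}$ |
| TCM, $p_2\le p\le1$ | $\Theta(t^{-2})$ | $t^{-3/2+o(1)}$ |

Survival exponents that depend on a model parameter are familiar in the theory of persistence [6]. Walkers that interact through trails have been studied under other rules in [7], [8]. Our proofs use local weak limits [9] and mass transport [10]. The second moment argument is similar in spirit to the calculation of dimensions of randomly translated fractals [11].

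The paper is organized as follows. Section II describes the algorithm and its large network limit. Section III states the main theorems and derives the density bounds. Section IV concludes. The appendices prove the survival estimates and analyze the delay equation.

## II. The TCM Algorithm on Large Complete Graphs

### A. System model

The network is the complete graph on $n$ nodes. We multiply all rates by $v=1/p\ge1$, which changes no exponent. By symmetry, we may replace the UIDs by independent uniform *labels* in $(0,1)$. **A smaller label stands for a larger UID.** Constants $c,C>0$ may depend on $p$ and on other fixed parameters, but not on time.

Each node starts with one *particle*, its native one. Each particle has a label and an independent rate-one random walk. Each node has an independent Poisson clock of rate $v$. The *memory* of a node is the smallest label it has seen, and the particle with that label is its *owner*. The algorithm of [1] is equivalent to the following rules.

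1. Initially every particle is *free*, and a free particle follows its walk. If it lands on a node whose memory is smaller than its label, it becomes *chasing*.
2. When the clock of a node rings, all chasing particles there cross the edge by which the owner last left.
3. A particle that shares a node with a free particle of smaller label is *caught*, and we stop following it.

The memory at the position of an uncaught particle never increases. Hence a chasing particle never changes a memory and never affects a free particle. The particle of smallest label in a token is uncaught. Therefore the number $N_n(t)$ of tokens equals the number of nodes that hold an uncaught particle.

We say that a walk *claims* a node at time $\sigma$ if it jumps there at time $\sigma$ and its particle is free just before the jump. The native walk claims its node at time $0$. The memory of a node is the smallest label among its claims so far.

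### B. The limiting network

Join each walk to the nodes it visits, ignoring all interactions. Call a jump of a walk a *step*, and regard it as a directed edge carrying a label and a time.

Fix a time horizon and explore a ball of fixed radius around a node. With probability tending to one, the exploration finds no cycle, and the visits of new walks converge to Poisson processes. The limit is the following tree $\mathcal T$. Every node has a native walk and a Poisson process of incoming steps, with intensity $dy\,d\sigma$ in label and time. These are in addition to the walk by which the node was discovered, unless that walk is the native one. Every walk jumps at rate one, always to a new node. The native particle of the root is the *root particle*.

**Lemma II.1.** *The rules define a process on $\mathcal T$. For every $t$, the limit $\rho(t)=\lim_{n\to\infty}\mathbb E\{N_n(t)\}/n$ exists and equals the probability that the root of $\mathcal T$ holds an uncaught particle at time $t$.*

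*Proof.* We use the decreasing-label argument familiar from random greedy algorithms [12]. Whether a particle is free depends only on walks reached through chains with decreasing labels, in which consecutive walks share a node. The expected number of such chains of length $k$ is at most $C_t^k/k!$. A chasing particle reaches the root along a directed path whose clocks ring in increasing order. The expected number of such paths of length $k$ is also at most $C_t^k/k!$.

Thus, with probability tending to one as the radius grows, none of the relevant chains and paths reaches the boundary of a ball around the root. This event is determined by the ball, and on it the ball determines the state of the root. Local convergence gives the claim. ∎

As a local limit of finite networks, $\mathcal T$ satisfies the *mass transport principle* [10] on every finite horizon: for any nonnegative transport rule that does not depend on the root, the expected mass sent by the root equals the expected mass received. This remains true after adding independent marks. The *density* of a class of objects is the expected number attached to the root.

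Deleting a step $e$ splits $\mathcal T$ into a tail side and a head side. We will repeatedly use two consequences of the construction.

**(P1)** Particles cross $e$ only from tail to head. Hence the evolution on the tail side, including all crossings of $e$, does not depend on the head side.

**(P2)** Suppose that $e$ lies on a directed path from the root. Given the tail side, the head of $e$ is *fresh*: its native walk, its clock, and its other incoming steps with their tail sides are distributed as at the root. Every walk visiting it leaves after an independent exponential time of mean one.

### C. Tokens in random walk mode

Let $S(x,t)$ be the probability that a particle of label $x$ is free at time $t$. Put $b(x,t)=\int_0^xS(y,t)\,dy$. Then $F(t)=b(1,t)$ is the density of free particles.

By (P1), the claims on a fresh node, apart from that of the walk leading to it, consist of the native claim and a Poisson process of intensity $S(y,\sigma)\,dy\,d\sigma$. Let $a(x,t)$ be the probability that one of them has label below $x$ and time at most $t$. A free particle of label $x$ loses its freedom by jumping at rate $a(x,t)$, and by being landed on at rate $b(x,t)$. Thus

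$$a(x,t)=1-(1-x)e^{-\int_0^tb(x,\tau)d\tau},\qquad S(x,t)=e^{-\int_0^t(a+b)(x,\tau)d\tau}.\tag{1}$$

The scaling limit of (1) is described by the solution of

$$uG'''(u)+G(u)G''(u)=0,\qquad G(0)=G'(0)=0,\quad G''(0)=2.\tag{2}$$

With $H=G''/2$, this reads
$$H(u)=\exp\Big(-\int_0^u\frac{G(w)}{w}\,dw\Big),\qquad G(u)=2\int_0^u(u-w)H(w)\,dw.$$
Picard iteration gives a unique solution on $[0,\infty)$, with $0<H\le1$. The function $H$ is decreasing, so $G'$ is increasing and concave, and $G'(u)\le 2u$. Moreover, $G(u)\ge G(1)u$ for $u\ge1$, so $H$ decays at least exponentially.

**Lemma II.2.**

*(a) Fix $M$. As $t\to\infty$, uniformly for $y\le M^2/t^2$ and $\tau\le t$, we have $a(y,\tau)=O(1/t)$, and both $S(y,\tau)$ and $\exp(-\int_0^\tau a(y,\cdot))$ equal $H(\tau\sqrt y)+O(1/t)$.*

*(b) $F(t)=\Theta(t^{-2})$.*

*(c) The probability that the root particle is uncaught at time $t$, at a node of memory larger than $x$, is at most $Ce^{-ct\sqrt x}$.*

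*Proof.* Put $S_t(\xi,s)=S(\xi/t^2,ts)$ for $\xi\le M^2$ and $s\le1$. Since $b(x,\cdot)\le x$, equation (1) gives
$$t\,a(\xi/t^2,ts)=\int_0^s\!\!\int_0^\xi S_t+O(1/t),\qquad S_t(\xi,s)=\exp\Big(-\int_0^s ds'\int_0^{s'}\!\!\int_0^\xi S_t\Big)+O(1/t).$$
The function $H(s\sqrt\xi)$ has double integral $G(s\sqrt\xi)/s$, so it solves the second equation without the error term. Gronwall's inequality proves (a).

In particular, $t\,a(t^{-2},t)\to G(1)>0$. Since $a$ increases in time and $a(x,\cdot)\ge x$, we get $a(x,\tau)\ge c\sqrt x$ whenever $\tau\ge x^{-1/2}$. Therefore
$$S(x,t)\le e^{-\int_0^ta(x,\cdot)}\le Ce^{-ct\sqrt x}.$$
Integrating over $x$ gives the upper bound in (b). The lower bound follows from (a).

Finally, an uncaught particle jumps to fresh nodes at rate at least one. A jump at time $\tau$ finds a memory below $x$ with probability at least $a(x,\tau)$. This proves (c). ∎

## III. Analysis of the Token Density

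### A. The decay exponent

For $p<1$ and $z>0$, consider the delay equation

$$u\psi'(u)=\Big(\frac{G(u)}p-z\Big)\psi(u)-\int_0^u\psi\big((1-p)u+p\sigma\big)\,dG(\sigma),\qquad \lim_{u\downarrow0}u^z\psi(u)=1.\tag{3}$$

We also allow $p=1$ with $0<z<1$. In integrals against $dG(\sigma)$ we write $w=(1-p)u+p\sigma$. The substitution $\varphi(u)=u^zH(u)^v\psi(u)$ turns (3) into

$$\varphi'=-K\varphi,\quad\varphi(0)=1,\qquad (Kf)(u)=\frac1u\int_0^u\Big(\frac uw\Big)^z\Big(\frac{H(u)}{H(w)}\Big)^vf(w)\,dG(\sigma).\tag{4}$$

Since $|Kf(u)|\le Cu\sup_{[0,u]}|f|$, Picard iteration gives a unique solution. For $p<1$, it is jointly continuous in $(u,z,p)$.

**Definition III.1.** The number $z$ is *high* if $\psi$ has a zero. It is *low* if there are $0<u_1<M$ such that $\psi>0$ on $(0,M]$ and $\psi(u_1)<\psi(M)$. It is *critical* if it is neither, that is, if $\psi$ is positive and nonincreasing on $(0,\infty)$.

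**Theorem III.1.** *For every $p\in(0,1)$ there is exactly one critical value $\theta(p)>0$. Smaller values are low and larger values are high. The function $\theta$ is continuous and strictly decreasing. There are points $p_1,p_2$ with $\theta(p_1)=2$ and $\theta(p_2)=1$, and*
$$\tfrac12<p_1\le0.583,\qquad 1-e^{-1}<p_2\le0.716.$$

*Proof.* See Appendix B. ∎

For $p=1$, differentiating (3) gives $(u\psi')'=(G-z)\psi'$. Hence $\psi'(u)=-zu^{-z-1}/H(u)\to-\infty$, and every $z\in(0,1)$ is high. We put $\theta(1)=0$.

**Theorem III.2.** *For every $p\in(0,1]$, the limiting token density of the TCM algorithm on complete graphs satisfies*
$$\rho(t)=t^{-\gamma(p)+o(1)}\quad(t\to\infty),\qquad\gamma(p)=\min\Big\{2,\ \max\Big\{\frac32,\ 1+\frac{\theta(p)}2\Big\}\Big\}.$$
*If $p<p_1$, then $\rho(t)=\Theta(t^{-2})$.*

The following picture explains the formula but is not part of the proof. A chase in progress at time $s$ is still unfinished at time $t$ with probability about $(s/t)^\theta$. At time $\sqrt t$, the chasing particles lie on about $1/t$ trails per node, each of length about $\sqrt t$. Clock fluctuations merge the particles of one such trail by time $t$, and the merged token avoids being caught with probability $t^{-\theta/2}$. This gives $t^{-1-\theta/2}$ tokens per node. On the other hand, at time $t$ the tokens lie on about $t^{-2}$ trails per node, each with room for only $\sqrt t$ unmerged tokens. This caps the density at $t^{-3/2}$.

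### B. Survival of a chasing particle

A group of particles can be split between different trails. To control all its members at once, we send ahead of it a branching explorer that tries every continuation a slightly delayed particle could take.

**Definition III.2.** Let $r\ge0$. An *$r$-scout* starts at time $s$ with one copy, waiting at a step whose head side is fresh. It has its own Poisson clock of rate $v$. At a ring time $\tau$, every copy crosses its step, say of label $x$, into a node $i$. It is then replaced by one copy for each walk, of label $y$, that satisfies the following conditions:

1. it is the walk just followed, or it claims $i$ at some time and $y<x$;
2. no label smaller than $y$ has claimed $i$ by time $\tau$;
3. it leaves $i$ before time $\tau+r$.

The new copy waits at the step by which this walk leaves $i$, and its *label* is $y$. The *route* of a copy is the path traversed by its ancestors.

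The routes depend on the walks and on the scout's clock, but not on the clocks of the nodes.

**Lemma III.1.** *Let $p<1$ and let $z$ be low, or let $p\le1$ and $z=0$. There are $s_0$ and $C$ with the following property. If $t\ge s\ge s_0$ and $r\le s/s_0$, then the expected number of copies at time $t$ is at most $C(s/t)^z$, whatever the label and time of the initial step.*

*Proof.* See Appendix A. ∎

**Corollary III.1.** *Let $z$ be as in Lemma III.1. Suppose that the root particle is chasing at time $s\ge0$, at a node $i$ whose owner left by the step $e$. Condition on the tail side of $e$, except for the rings of $i$ after time $s$. The conditional probability that the particle is uncaught at time $t>s$ is at most $C((1+s)/t)^z$.*

*Proof.* The particle never revisits a node. Its jump times therefore form a rate-$v$ Poisson process independent of the walks, stopped when it is caught. Until then it moves as a $0$-scout with this clock. Apply Lemma III.1 at time $\max(s,s_0)$. ∎

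**Definition III.3.** A *seed* is a particle of label above $1/2$ that starts chasing before time $1$, at a node of memory below $1/2$. Let $m(t)$ be the probability that the root particle is a seed and is chasing, uncaught, at time $t$.

By Corollary III.1,
$$m(t)\le C(1+t)^{-z}\qquad\text{for $z$ as in Lemma III.1.}\tag{5}$$

**Lemma III.2.** *If $z$ is high, then $m(t)\ge ct^{-z}$ for $t\ge1$.*

*Proof.* See Appendix A. ∎

In the next two parts, we fix a small $\varepsilon>0$, take $t$ large, and put
$$r=t^{1/2+\varepsilon},\qquad\Delta=t^{1/2+\varepsilon/2}.$$
A quantity is *negligible* if it decays faster than every power of $t$. A sequence of ring or jump times, observed from a starting time until $t$, is *regular* if every subinterval of length $\ell$ contains between $v\ell-\Delta$ and $v\ell+\Delta$ of them. By Poisson tail bounds, a scout's clock is irregular with negligible probability. Likewise, it is negligibly likely that the root particle is chasing at time $t$ and has irregular chasing jump times.

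### C. Upper bound on the density

**Proposition III.1.** *Let $z<2$ be as in Lemma III.1. For $t^{1/2+2\varepsilon}\le s\le t/2$,*
$$\rho(t)\le C\,t^{2\varepsilon}\,\frac1{s\sqrt t}\Big(\frac st\Big)^z.$$

*Proof.* We first count particles that are free at time $s$ and uncaught at time $t$. The time at which the root particle ceases to be free has tail $F$. By Corollary III.1, their density is at most
$$F(t)+Ct^{-z}\int_s^t(1+\tau)^z\,\big(-dF(\tau)\big).\tag{6}$$
Summing over dyadic intervals with Lemma II.2(b) bounds this by $Cs^{-2}(s/t)^z$, which is small enough.

It remains to treat particles that are already chasing at time $s$. Mark each step independently with probability $t^{-1/2}$. A *gate* is a marked step with label at most $t^\varepsilon/s^2$ and time at most $2s$. The density of gates is
$$2t^\varepsilon/(s\sqrt t).\tag{7}$$
At time $s$, start an $r$-scout at every gate, with independent clocks. Call a particle that is chasing throughout $[s,t]$ *good* if:

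- its jump times are regular;
- it crosses a gate during $[s+r/3,\,s+2r/3]$;
- the scout of the first such gate has a regular clock.

Particles that chase throughout $[s,t]$ but are not good have negligible density. Indeed, by Lemma II.2(c) we may assume that the memory at time $s$ is at most $t^\varepsilon/s^2$. Every marked step crossed during the window is then a gate. A regular particle crosses at least $cr$ steps in the window, so it misses all marks with probability at most $e^{-ct^\varepsilon}$.

Consider a good particle and its gate. Let $t_k$ be the $k$-th ring of the scout's clock, and let $t_k'$ be the time of the particle's $k$-th jump, counting the gate as the first. Since $\Delta=o(r)$, regularity gives
$$t_k\le t'_k\le t_k+r\qquad\text{whenever }t_k\le t-r.$$
It also shows that, by time $t-r$, the particle has made no more of these jumps than the scout.

The owner that the particle finds at time $t'_k$ has already left, and no smaller label has claimed that node. This owner therefore satisfies all three conditions of Definition III.2 at time $t_k$. By induction, the particle follows the route of a copy that is alive at time $t-r$, and is on that route at that time.

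Now fix a route $(i_0,i_1,\dots)$ and extend it to an infinite ray with independent clocks. For each $\tau\in[s,s+r]$, place a walker at $i_0$ at time $\tau$ and move it along the ray by the node clocks. Its position at time $t-r$ can change only when $\tau$ passes a ring of $i_0$. At such a ring, the earlier walker is at $i_1$ and the later one is at $i_0$. Until they meet, their distance is a simple symmetric random walk of rate $2v$. They have at least $t/4$ time units to meet, so they fail with probability $O(t^{-1/2})$.

The route is independent of the node clocks. Hence, given the route, the expected number of distinct positions at time $t-r$ is at most
$$1+Cr/\sqrt t\le Ct^\varepsilon.\tag{8}$$

Good particles that are together at time $t-r$ are together at time $t$. By mass transport, the density of nodes holding a good particle at time $t$ is therefore at most the product of (7), (8) and the bound $C(s/t)^z$ of Lemma III.1. ∎

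### D. Lower bound on the density

**Proposition III.2.** *Let $z<2$, $z\ne1$, be as in Lemma III.1, and let $z'$ be high. Then*
$$\rho(t)\ge\frac{c\,t^{z-2z'}}{r^{2-z}+r\,t^{1-z}}.$$

*Proof.* Let $X$ count the uncaught seeds with regular jump times that are at the root at time $t$. Mass transport, Lemma III.2 and (5) give $ct^{-z'}\le\mathbb E\{X\}\le Ct^{-z}$. We will use
$$\rho(t)\ge\Pr\{X>0\}\ge\mathbb E\{X\}^2/\mathbb E\{X^2\}.$$

Record the path of a seed from the step on which it starts chasing. This first step belongs to its own walk and has label above $1/2$. All later steps have labels below $1/2$. Thus the path of one seed cannot be a final segment of the path of another.

It follows that two seeds counted by $X$ enter some node $i$ by different steps, at times $\tau\le\tau'$, and then follow the same path. They make equally many further jumps by time $t$, so regularity gives $\tau'-\tau\le r$. We charge the pair to the seed that enters first. By mass transport, $\mathbb E\{X(X-1)\}$ is at most twice the expected charge of the root particle.

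Call a jump *eligible* if it is made by a free particle before time $1$, or by a chasing seed. By (5), the root particle makes eligible jumps with intensity at most
$$\mathbf 1_{\{\tau\le1\}}+v\,m(\tau)\le C(1+\tau)^{-z}.$$
By mass transport, the same bound holds for eligible jumps into the root. By (P1) and (P2), it also holds for eligible jumps into a fresh node $i$ through its other incoming steps, given the past of the root particle.

These other jumps are determined by the tail sides of their steps. Hence they are included in the conditioning of Corollary III.1. Given them, a root particle that enters $i$ at time $\tau$ and is then chasing stays uncaught until $t$ with probability at most $C((1+\tau)/t)^z$. Consequently,
$$
\begin{aligned}
\mathbb E\{X(X-1)\}&\le C\int_0^t(1+\tau)^{-z}\Big(\frac{1+\tau}t\Big)^z\int_\tau^{\tau+r}(1+\tau')^{-z}\,d\tau'\,d\tau\\
&\le Ct^{-z}\int_0^{t+r}\min(\tau',r)\,(1+\tau')^{-z}\,d\tau'\\
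&\le Ct^{-z}\big(r^{2-z}+rt^{1-z}\big).
\end{aligned}
$$
The last expression also bounds $\mathbb E\{X\}$, and the claim follows. ∎

*Proof of Theorem III.2.* Proposition III.1 with $z=0$ and $s=t/2$ gives $\rho(t)\le t^{-3/2+o(1)}$ for every $p$. For $p<1$, take instead $s=t^{1/2+2\varepsilon}$, and let $z\uparrow\min(\theta,2)$ and $\varepsilon\downarrow0$. This gives $\rho(t)\le t^{-1-\min(\theta,2)/2+o(1)}$. Together these prove the upper bound.

If $\theta\ge2$, the lower bound is $\rho(t)\ge F(t)\ge ct^{-2}$. If $\theta<2$, let $z\uparrow\theta$, $z'\downarrow\theta$ and $\varepsilon\downarrow0$ in Proposition III.2, with $z=0$ when $p=1$. We obtain the exponent
$$-\theta-\max\{1-\theta/2,\ 3/2-\theta\}=-\max\{1+\theta/2,\ 3/2\}.$$

Finally, if $p<p_1$, some $z>2$ is low. With this $z$ and $s=0$, expression (6) bounds the density of all uncaught particles. Dyadic summation shows that it is $O(t^{-2})$. ∎

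## IV. Conclusions

We determined the decay exponent of the token density of the TCM algorithm in the limit of large complete graphs. Randomly walking tokens always have density $\Theta(t^{-2})$. Below $p_1$ they make up a fraction of all tokens that is bounded away from zero. Above $p_1$ chasing tokens outnumber them by a power of $t$. Above $p_2$ the slowdown gives the same exponent as no slowdown at all. The choice $p=1/2$ of [1] is in the fastest phase, within $0.083$ of its boundary.

For $p\ge p_1$, the factor $t^{o(1)}$ remains undetermined. Our results do not cover times that grow with $n$.

## Appendix A: Proofs of Lemmas III.1 and III.2

**The kernel.** In Lemma III.1, let $R(x,t)$ be the expected number of copies at time $t$ with label above $x$. In Lemma III.2, let $R(x,t)$ be the probability that the root particle is a chasing seed at time $t$, at a node of memory above $x$; in this case put $r=0$. We use the word *follower* for both objects.

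A follower can switch to a walk of label $y$ from any larger label. By (P2), the rate of doing so does not depend on its present state. Hence the expected number of followers that join a walk with label in $dy$ during $d\tau$, and are still on it at time $t$, has the form
$$R(y,\tau)A_y(\tau,t)\,dy\,d\tau.$$

Fix $M$ and let $y\le M^2/t^2$. For a scout,
$$A_y(\tau,t)=v\,(1-a(y,\tau))\,e^{-v\int_\tau^ta(y,\cdot)}\int_0^{\tau+r}S(y,\sigma)Q(\sigma)\,d\sigma+O(1).\tag{9}$$
Here $\sigma$ is the time at which the new walk claims the node, and the term $O(1)$ is the contribution of the native walk. The factors involving $a$ enforce condition 2 of Definition III.2, at time $\tau$ and at the later rings. The factor $Q(\sigma)$ enforces condition 3. It is the probability that
$$\sigma+Y_0+\dots+Y_j<\tau_j+r\qquad\text{for all }0\le j\le N.$$
The $Y_j$ are independent exponential variables of mean one, $\tau_0=\tau$, and $\tau_1<\dots<\tau_N$ form an independent Poisson process of intensity $v(1-a(y,\cdot))$ on $(\tau,t]$.

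A seed can also be caught while waiting. This multiplies (9) by $\exp(-\int_\tau^tb(y,\cdot))=1-O(1/t)$.

Let $t\to\infty$ and $r/t\to0$, and fix $\delta>0$. By the law of large numbers, $Y_0+\dots+Y_j=v(\tau_j-\tau)+o(t)$ in probability, uniformly in $j$. Since $v\ge1$, it follows that
$$Q(\sigma)\to1\ \text{ for }\sigma\le t-v(t-\tau)-\delta t,\qquad Q(\sigma)\to0\ \text{ for }\sigma\ge t-v(t-\tau)+\delta t.$$
Both limits are uniform. Lemma II.2(a) now gives, uniformly for $\tau\le t$ and $y\le M^2/t^2$,
$$A_y(\tau,t)=v\Big(\frac{H(t\sqrt y)}{H(\tau\sqrt y)}\Big)^v\,\frac{G'\big(\sqrt y\,(t-v(t-\tau))_+\big)}{2\sqrt y}+o(t).$$

Fix $\kappa\in(0,1)$ and a continuous function $f$ on $[0,M]$. Change variables from $(y,\tau)$ to $u'=t\sqrt y$ and $\sigma'=\sqrt y\,(t-v(t-\tau))$, so that $\tau\sqrt y=(1-p)u'+p\sigma'$. Uniformly for $0\le u\le M$, we obtain
$$\int_{u^2/t^2}^{M^2/t^2}\!\int_{\kappa t}^t\Big(\frac t\tau\Big)^zf(\tau\sqrt y)\,A_y(\tau,t)\,d\tau\,dy=\int_u^M(K^\kappa f)(u')\,du'+o(1).\tag{10}$$
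Here $K^\kappa$ is the operator (4) with its integral restricted to $w\ge\kappa u$. For $p<1$ we take $\kappa=(1-p)/2$, so that $K^\kappa=K$.

**Proof of Lemma III.1.** Suppose that a copy of label above $x$ crosses a step at time $\tau$. With probability $a(x,\tau)$, it has no offspring of label above $x$. Otherwise, condition 2 allows at most one offspring among the walk just followed and the claims made by time $\tau$. The expected number of claims during $(\tau,\tau+r)$ is at most $rF(\tau)$. Labels never increase, so
$$\partial_\tau R(x,\tau)\le v\big(rF(\tau)-a(x,\tau)\big)R(x,\tau).$$
With Lemma II.2(b), this yields
$$R(x,t)\le R(x,\tau)\exp\Big(-v\int_\tau^ta(x,\cdot)+\frac{Cr}\tau\Big),\qquad s\le\tau\le t.\tag{11}$$
In particular $R(0,t)\le C$, which settles the case $z=0$.

Now let $z$ be low, with $u_1<M$ as in Definition III.1. On $[0,M]$ we have $0<\varphi(M)\le\varphi\le1$. Define $\eta>0$ by
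$$\varphi(M)\,\psi(u_1)/\psi(M)=\varphi(M)-2\eta.$$
Take $s_0\ge M$ and fix $T>s$. Let $\Lambda<\infty$ be the least constant such that
$$R(u^2/t^2,t)\le\Lambda(s/t)^z\varphi(u)\qquad\text{for }s\le t\le T,\ 0\le u\le M.$$
Put $L=\max(1/\kappa,M/u_1)$. For $t\le Ls$, this inequality holds with a fixed constant in place of $\Lambda$.

For $Ls<t\le T$, divide the copies counted by $R(u^2/t^2,t)$ into three classes. The terms $o(1)$ below are uniformly small when $s_0$ is large.

*Copies with label above $M^2/t^2$.* Apply (11) with $\tau=u_1t/M$. By Lemma II.2(a), their expected number is at most
$$\Lambda\Big(\frac st\Big)^z\Big(\frac M{u_1}\Big)^z\varphi(u_1)\Big(\frac{H(M)}{H(u_1)}\Big)^v(1+o(1))=\Lambda\Big(\frac st\Big)^z\big(\varphi(M)-2\eta+o(1)\big).$$

*Other copies that joined their current walk after time $\kappa t$.* By (10) and (4), their expected number is at most
$$\Lambda(s/t)^z\big(\varphi(u)-\varphi(M)+o(1)\big).$$

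*The remaining copies.* Each has followed one walk throughout $[\kappa t,t]$. The number of rings in this period is Poisson with mean $v(1-\kappa)t=(1+p)t/(2p)$. The walk must make at least as many further jumps before time $t+r$. Since $(1+p)/(2p)>1$, this has probability at most $Ce^{-ct}$. As $R(0,\kappa t)\le C$, this class contributes at most $C(s/t)^z$.

Adding the three bounds, we get for large $s_0$
$$R(u^2/t^2,t)\le(s/t)^z\big[\Lambda(\varphi(u)-\eta)+C\big].$$
Hence $\Lambda\le\max\{C,(1-\eta)\Lambda+C\}$, and $\Lambda$ is bounded independently of $s$, $r$ and $T$. Setting $u=0$ completes the proof. ∎

**Proof of Lemma III.2.** For each $T$, the function $R(1/4,t)$ is bounded below by a positive constant on $[1,T]$. Indeed, with positive probability the root particle becomes a seed on its first jump, at a node of memory in $(1/4,1/2)$ which has no further claim or ring before $T$.

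Let $u_0$ be the first zero of $\varphi$. By (4), $\varphi'(u_0)<0$, so we can choose $M>u_0$ with $\varphi<0$ on $(u_0,M]$. Write $\varphi_+=\max(\varphi,0)$ and put $3\eta=\int_{u_0}^MK\varphi_+>0$. Then
$$\int_u^MK\varphi_+=\varphi(u)+3\eta\qquad\text{for }u\le u_0.$$
If $p=1$, choose $\kappa$ so small that replacing $K$ by $K^\kappa$ loses less than $\eta$. Choose $t_0$ so that $\kappa t_0\ge\max(1,2M)$ and the error in (10), for $f=\varphi_+$, is less than $\eta$ for all $t\ge t_0$.

For $T>t_0$, let $\lambda$ be the infimum of
$$t^zR(u^2/t^2,t)/\varphi(u)\qquad\text{over }\kappa t_0\le t\le T,\ 0\le u<u_0.$$
It is positive by the first paragraph. For $t_0\le t\le T$, count only seeds that joined their current walk after time $\kappa t$. By (10),
$$R(u^2/t^2,t)\ge\lambda t^{-z}(\varphi(u)+\eta)\ge(1+\eta)\lambda t^{-z}\varphi(u).$$
Thus $\lambda$ equals the infimum over $\kappa t_0\le t\le t_0$ and does not depend on $T$. Setting $u=0$ completes the proof. ∎

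## Appendix B: Proof of Theorem III.1

Throughout this appendix $p<1$. Up to the first zero of $\psi$, put $E(u)=-u\psi'(u)/\psi(u)$. Equation (3) becomes
$$E(u)=z-vG(u)+\int_0^u\exp\Big(\int_w^uE(\xi)\frac{d\xi}\xi\Big)dG(\sigma),\qquad E(0+)=z.\tag{12}$$
Let $f(s)=(1-p+ps)^{-z}$, so that $(u/w)^z=f(\sigma/u)$. Define
$$h_1(z,p)=\int_0^1f(s)\,ds,\qquad h_2(z,p)=\int_0^12s\,f(s)\,ds.$$
Since $f$ is strictly decreasing, $h_2<h_1$. Since $G'(\sigma)\sim2\sigma$ near zero,
$$E(u)=z+G(u)\big(h_2-v+o(1)\big)\qquad(u\to0).\tag{13}$$

**Lemma B.1.** *If $h_1(z,p)\le v$, then $z$ is low. If $h_2(z,p)>v$, then $z$ is not low.*

*Proof.* Let $\Phi(s)=\int_0^s(f-h_1)$. This function is concave, vanishes at $0$ and $1$, and is positive in between. Integration by parts gives
$$B(u):=h_1G(u)-\int_0^uf(\sigma/u)\,dG(\sigma)=\int_0^uu\,\Phi(\sigma/u)\,G''(\sigma)\,d\sigma>0.\tag{14}$$
By concavity, $u\Phi(\sigma/u)$ is nondecreasing in $u$, and hence so is $B$.

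Suppose that $h_1\le v$. By (13), $E<z$ near zero. If $E\le z$ on $(0,u]$, then (12) gives $E(u)\le z-B(u)<z$. Thus $E$ never returns to $z$, and $\psi(u)\ge u^{-z}$ has no zero. Moreover, $E\le z-\delta$ on $[1,\infty)$ for some $\delta\in(0,z)$. For $u\ge1/(1-p)$, use (12), and (14) with $z-\delta$ in place of $z$, to obtain
$$E(u)\le z-\big(v-h_1(z-\delta,p)\big)G(u)\longrightarrow-\infty.$$
So $\psi$ eventually increases, and $z$ is low.

Suppose that $h_2>v$. Both $G'(\sigma)/\sigma$ and $f(\sigma/u)$ are nonincreasing in $\sigma$. Chebyshev's integral inequality for the measure $2s\,ds$ therefore gives $\int_0^uf(\sigma/u)\,dG(\sigma)\ge h_2G(u)$. By (13), $E>z$ near zero. If $E\ge z$ on $(0,u]$, then (12) gives $E(u)\ge z+(h_2-v)G(u)>z$. Hence $\psi$ decreases as long as it is positive, and $z$ is not low. ∎

**Lemma B.2.** *Suppose that $z$ is critical for $p$. Let $\tilde z\ge z$ and $p\le\tilde p<1$, with $(\tilde z,\tilde p)\ne(z,p)$. Then $\tilde z$ is high for $\tilde p$.*

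*Proof.* Otherwise the corresponding function $\tilde E$ is finite on $(0,\infty)$. Put $D=\tilde E-E$. By (13), $D>0$ near zero.

Criticality gives $E\ge0$, and increasing $p$ decreases $w$. Therefore, as long as $D\ge0$ on $(0,u]$, subtracting the two equations (12) gives
$$D(u)\ge\tilde z-z+\Big(\frac1p-\frac1{\tilde p}\Big)G(u)+\int_0^u\Big[\exp\Big(\int_w^uD(\xi)\frac{d\xi}\xi\Big)-1\Big]dG(\sigma),\tag{15}$$
where $w=(1-p)u+p\sigma$. It follows that $D>0$ everywhere, and that $D\ge\delta$ on $[1,\infty)$ for some $\delta>0$.

The function $g(u)=\exp(-\int_1^uD(\xi)\,d\xi/\xi)$ is positive and decreasing. By (15),
$$-ug'(u)\ge\int_0^u\big(g(w)-g(u)\big)\,dG(\sigma).$$
Take $U\ge4$, $u\in[U,(1+p/2)U]$ and $\sigma\in[u/4,u/2]$. Then $1\le w\le(1-p/2)u\le U$, so
$$g(w)-g(u)\ge\big(1-(1-p/2)^\delta\big)g(U).$$
Also $G(u/2)-G(u/4)\ge G'(1)u/4$. Hence $g'(u)\le-c\,g(U)$ on $[U,(1+p/2)U]$, with $c$ independent of $U$. For large $U$ this makes $g$ negative, a contradiction. ∎

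**Proof of Theorem III.1.** Being low is an open condition on $(z,p)$. So is being high, because $\varphi$ has a negative derivative at its first zero. By (5) and Lemma III.2, every low value is at most every high value.

Lemma B.2 shows that at most one value is critical. By Lemma B.1, small values are low and large values are not. In particular, high values exist. Thus the supremum of the low values and the infimum of the high values are the same number $\theta(p)\in(0,\infty)$. By openness, it is critical. All smaller values are then low, and all larger values are high.

Openness in $(z,p)$ gives the continuity of $\theta$. Lemma B.2 with $\tilde z=z=\theta(p)$ gives strict monotonicity.

It remains to locate the transitions. With $q=1-p$, direct integration gives
$$h_1(2,p)=\frac1q,\qquad h_2(2,p)=\frac2{p^2}\Big(\ln\frac1q-p\Big),$$
$$h_1(1,p)=\frac1p\ln\frac1q,\qquad h_2(1,p)=\frac2{p^2}\Big(p-q\ln\frac1q\Big).$$
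We apply Lemma B.1 four times.

- At $p=1/2$, we have $h_1(2,p)=v$, so $\theta>2$.
- At $p=0.583$, we have $\ln(1/q)>0.8746>3p/2$. Thus $h_2(2,p)>v$, so $\theta\le2$.
- At $p=1-e^{-1}$, we have $h_1(1,p)=v$, so $\theta>1$.
- At $p=0.716$, we have $q\ln(1/q)<0.3576<p/2$. Thus $h_2(1,p)>v$, so $\theta\le1$.

Continuity and strict monotonicity give $p_1$ and $p_2$ in the stated intervals. ∎
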